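# A Best Possible Approximate Algorithm for the Multiple-Choice Continuous Knapsack Problem under Submodular Capacities

Claude

*Autonomous unpublished manuscript*

**Abstract** The multiple-choice continuous knapsack problem under submodular capacities is to maximize $\sum c_{ij}x_{ij}$ subject to (1) $\sum_{i\in S}\sum_j a_{ij}x_{ij}\le b(S)$ for every set $S$ of groups, (2) $0\le x_{ij}\le1$, and (3) each group $i$ has at most one positive $x_{ij}$. The data are nonnegative, and $b$ is a nondecreasing submodular function given by a value oracle. We prove that the threshold for randomized polynomial time approximation in this oracle model is $\kappa=1-e^{-\tau}=0.82636\ldots$, where $\tau$ is the positive root of $e^\tau=1+e\tau$. The ratio $\kappa+\varepsilon$ requires exponentially many oracle calls, even with two variables per group. The ratio $\kappa-\varepsilon$ is attained in expectation with polynomially many oracle calls and real operations. The algorithm applies to every separable objective over a polymatroid whose terms $f_i$ are nonnegative and nondecreasing, with $f_i(w)/w$ nonincreasing.

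## 1. Introduction

Let $I=\{1,\dots,n\}$, and let $b$ be a nondecreasing submodular function on the subsets of $I$ with $b(\emptyset)=0$. For nonnegative $a_{ij}$ and $c_{ij}$, consider

(1.1A) $\quad P$: maximize $z=\sum_{i=1}^n\sum_{j=1}^{m_i}c_{ij}x_{ij}$

(1.1B) $\quad$ subject to $\sum_{i\in S}\sum_{j=1}^{m_i}a_{ij}x_{ij}\le b(S)$ for all $S\subseteq I$,

(1.1C) $\quad 0\le x_{ij}\le1$ for all $i,j$,

(1.1D) $\quad$ each group $i$ has at most one positive $x_{ij}$.

If $b$ is constant on nonempty sets, $P$ is the multiple-choice continuous knapsack problem. Ibaraki [11] proved that case NP-complete, and gave an algorithm with ratio $3/4$ and an approximation scheme. Other functions $b$ describe nested budgets, trees of budgets, and supply from a source through a capacitated network [7, 12].

A group that receives the amount $w$ of resource earns $f_i(w)=\max_jc_{ij}\min(1,w/a_{ij})$, where the minimum is read as 1 if $a_{ij}=0$. This function need not be concave, but it has *diminishing average returns*:

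(1.2) $\quad f_i$ is nonnegative and nondecreasing, and $f_i(w)/w$ is nonincreasing for $w>0$.

Write $w(S)=\sum_{i\in S}w_i$, and let $\mathcal B=\{w\ge0\mid w(S)\le b(S)\text{ for all }S\}$ be the polymatroid of $b$. Then $P$ is a special case of

(1.3) $\quad Q$: maximize $\sum_if_i(w_i)$ subject to $w\in\mathcal B$,

where the $f_i$ are arbitrary functions satisfying (1.2). The optimal value is denoted by $z^0$. The functions $b$ and $f_i$ are given by value oracles. Time is the number of oracle calls and real operations, including exponentials, logarithms and uniform random draws.

The neighboring problems are well understood. With concave returns, a greedy procedure is optimal [7, 12]. With a single capacity, the grid of Section 3 and Lawler's method [13] give a fully polynomial scheme; see [5] for recent progress on knapsack schemes. Without (1.2), the maximum independent set problem is included: let $b(S)$ count the edges of a graph that meet $S$, and let $f_i$ jump from 0 to 1 at the degree of vertex $i$. For $P$ itself, the best ratio that we can obtain from the literature is $1-1/e$. It follows by treating the choice of variables as monotone submodular maximization over a partition matroid [4].

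This paper determines the best possible ratio. Let $\tau=1.750786\ldots$ be the positive root of $e^\tau=1+e\tau$, and put

(1.4) $\quad\kappa=1-e^{-\tau}=\tau e^{1-\tau}=0.826362\ldots$

Section 2 shows that the ratio $\kappa+\varepsilon$ for $P$ requires exponentially many calls to $b$ (Theorem 2.2). Sections 3–6 give a randomized polynomial time algorithm, called *Poisson search*, with expected ratio $\kappa-\varepsilon$ for $Q$ and hence for $P$ (Theorem 6.2).

The closest earlier work concerns the objective $b(S)+\alpha(I\setminus S)$ with $\alpha\ge0$, which corresponds to $f_i(w)=\max(\alpha_i,w)$. Ageev and Sviridenko [1] obtained the ratio $2\sqrt2-2=0.8284\ldots$ when $b$ is an explicit facility location function. Optimal trade-offs between a monotone submodular term and a linear term are given in [3, 16]. These results do not cover groups with many sizes and densities.

We borrow several ideas. The lower bound follows the symmetry gap method of Vondrák [17]. The differential inequality of Section 6 is that of the continuous greedy method [4, 8]. Poisson clocks are used for submodular maximization in [9], and no-regret learning in [15]. The main new tool is Theorem 4.3. It replaces a random demand, accumulated over a time that may exceed 1, by a single choice from the group.

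## 2. Hardness of Approximating P

For large $n$, let $p=\lfloor(1-1/\tau)n\rfloor/n$ and $k=1/p$, so that $2<k<3$. Fix $0<\eta<1/3$ and let $\psi(z)=1-(1-z)^k$. For $(x,y)\in[0,1]^2$ define

(2.1) $\quad z=px+(1-p)y,\qquad z_0=\min(z,y+\eta),\qquad R(x,y)=\psi(z_0)+(z-z_0)\psi'(z_0).$

For $O\subseteq I$ with $|O|=pn$, put

(2.2) $\quad b_O(S)=nR\Big(\dfrac{|S\cap O|}{pn},\dfrac{|S\setminus O|}{(1-p)n}\Big),\qquad \bar b(S)=n\psi(|S|/n).$

**Lemma 2.1.** The function $b_O$ is nondecreasing and submodular. It satisfies $b_O(\emptyset)=0$, $b_O(\{i\})\le3$ for all $i$, and $b_O(O)\ge(1-\eta)^2n$.

*Proof:* Differentiation gives $\partial R/\partial x=(1-z_0)^{k-1}$ and
$$\frac{\partial R}{\partial y}=\begin{cases}(k-1)(1-z)^{k-1}&\text{if }z\le y+\eta,\\ k(k-1)(1-y-\eta)^{k-2}\,[\,p(1-x)+(1-p)\eta\,]&\text{if }z\ge y+\eta.\end{cases}$$
The two expressions agree when $z=y+\eta$. Since $k>2$, both partial derivatives are continuous, nonnegative, and nonincreasing in each variable. Hence the marginal values of $b_O$ are nonnegative and nonincreasing, and they are at most $k$. Clearly $R(0,0)=0$. Finally, $\psi(\eta)\ge\eta\psi'(\eta)$ by concavity, so $R(1,0)\ge p\psi'(\eta)=(1-\eta)^{k-1}$. □

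**Theorem 2.2.** For every $\varepsilon>0$ there is a $c>0$ with the following property for all large $n$. Any randomized algorithm for $P$ that makes at most $e^{cn}$ calls to $b$ has expected value less than $(\kappa+\varepsilon)z^0$ on some instance with $m_i=2$ for all $i$.

*Proof:* Give every group the coefficients $(a_{i1},c_{i1})=(3,3)$ and $(a_{i2},c_{i2})=(0,k/e)$. Take $b=b_O$ for a uniformly random $O$.

The polymatroid contains a vector supported on $O$ with sum $b_O(O)$, and its components are at most 3. Use the first variable in $O$ and the second outside $O$. This gives

(2.3) $\quad z^0\ge n\,[(1-\eta)^2+(k-1)/e].$

A feasible solution with $S=\{i\mid x_{i1}>0\}$ has value at most $b_O(S)+(k/e)(n-|S|)$. If $b_O(S)=\bar b(S)$, this is at most

(2.4) $\quad n\max_{0\le z\le1}[\psi(z)+(k/e)(1-z)]=n\,[1+(k-1)e^{-k/(k-1)}].$

Fix any $S$. In (2.2) we have $z=|S|/n$, and $b_O(S)\ne\bar b(S)$ requires $y<z-\eta$. Here $y$ is the fraction of the random sample $I\setminus O$ that lies in $S$, and its mean is $z$. By Hoeffding's bound for sampling without replacement [10], this event has probability at most $e^{-2\eta^2(1-p)n}\le e^{-\eta^2n}$.

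Let $c=\eta^2/2$. Fix the random choices of the algorithm and run it on $\bar b$. With probability at least $1-2e^{-cn}$, the functions $b_O$ and $\bar b$ agree on all queried sets and on the set $S$ of the output. The run on $b_O$ is then identical. By (2.3) and (2.4), for some $O$ the expected ratio is at most
$$\frac{1+(k-1)e^{-k/(k-1)}}{(1-\eta)^2+(k-1)/e}+2e^{-cn}.$$
Let $n\to\infty$, so that $k\to\tau/(\tau-1)$, and then let $\eta\to0$. The bound tends to $(\tau-\kappa)/(\tau-1+1/e)$. This equals $\kappa$, because $\tau(1-\kappa)=\kappa/e$ by (1.4). □

## 3. Discretization of Q and its Density Levels

A group with $b(\{i\})=0$ contributes a nonnegative constant, so we discard such groups. Let $0<\delta\le1/3$. From now on, $a_{il}$ and $c_{il}$ denote the grid data

(3.1) $\quad a_{il}=\dfrac{\delta\,b(\{i\})}{n}(1+\delta)^{l-1},\qquad c_{il}=f_i(a_{il}),\qquad\rho_{il}=c_{il}/a_{il},$

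for $l=1,\dots,m$, where $m=1+\lfloor\log_{1+\delta}(n/\delta)\rfloor$. The *densities* $\rho_{il}$ are nonincreasing in $l$ by (1.2). Since $a_{il}\le b(\{i\})$, the number $c_{\max}=\max c_{il}$ is at most $z^0$. We assume $c_{\max}>0$, as otherwise all $f_i$ vanish.

**Lemma 3.1.** There are indices $o_1,\dots,o_n$ such that $(a_{io_i})_{i\in I}\in\mathcal B$ and $\sum_ic_{io_i}\ge(1-2\delta)z^0$.

*Proof:* Let $w^0$ be optimal. The vector with components $(1-\delta)w_i^0+\delta b(\{i\})/n$ belongs to $\mathcal B$ by convexity. Round it down to the grid. Then $a_{io_i}\ge(1-2\delta)w_i^0$, and (1.2) gives $c_{io_i}\ge(1-2\delta)f_i(w_i^0)$. □

We use the following theorem of Edmonds [6]. For a *demand vector* $d\ge0$, all maximal vectors of $\{w\in\mathcal B\mid w\le d\}$ have the same sum, namely

(3.2) $\quad h(d)=\min_{S\subseteq I}\,[\,b(S)+d(I\setminus S)\,].$

This value is computed in polynomial time by submodular function minimization [14]. Separating the sets that contain $i$ from the others shows that

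(3.3) $\quad$ as a function of $d_i$ alone, $h(d)$ has the form $A+\min(d_i,C)$ with $C\ge0$.

Let $\Delta_i(d,u)$ be the increase of $h(d)$ when $d_i$ is replaced by $\max(d_i,u)$. By (3.3), $0\le\Delta_i(d,u)\le u$.

**Lemma 3.2.** For all $d\ge0$ and $u\in\mathcal B$, we have $h(d)\ge\sum_i[u_i-\Delta_i(d,u_i)]$.

*Proof:* Take a maximal $w\in\mathcal B$ below $d$. Extend it to a maximal $w'\in\mathcal B$ below the componentwise maximum of $d$ and $u$. Then $w'(I)\ge u(I)$. Raising only the $i$-th component of $w$ to $w_i'$ keeps the vector in $\mathcal B$, so $\Delta_i(d,u_i)\ge w_i'-w_i$. Sum over $i$. □

**Lemma 3.3.** Suppose that each group $i$ chooses at most one index $l_i$. For $t\ge0$, let $d_i^t=a_{il_i}$ if an index is chosen and $\rho_{il_i}>t$, and let $d_i^t=0$ otherwise. With $n$ evaluations of $h$, one obtains $w\in\mathcal B$ such that
$$\sum_if_i(w_i)\ge\int_0^\infty h(d^t)\,dt.$$

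*Proof:* Number the groups that made a choice in nonincreasing order of $\rho_{il_i}$. Let $d^{(k)}$ contain the demands $a_{il_i}$ of the first $k$ of them and zeros elsewhere. Put $w_k=h(d^{(k)})-h(d^{(k-1)})$, and give the other groups nothing.

A maximal vector below $d^{(k-1)}$ extends to a maximal vector below $d^{(k)}$, and only its $k$-th component can grow. By induction, $w\in\mathcal B$ and $w_i\le a_{il_i}$. Thus $f_i(w_i)\ge\rho_{il_i}w_i$ by (1.2). The components with $\rho_{il_i}>t$ sum to $h(d^t)$, and integration over $t$ completes the proof. □

## 4. Rounding Probabilities for One Group

We consider one group and omit the subscript $i$. Let $0<a_1<\dots<a_m$, and let a random size $\xi$ take the value $a_l$ with probability $p_l>0$. Put
$$F(x)=\Pr[\xi\le x],\qquad v_j=\sum_{l\le j}p_l,\qquad N_j=\sum_{l\le j}p_la_l.$$
Let $a(v)=a_l$ for $v_{l-1}<v\le v_l$.

Draw a Poisson number, with mean $s$, of independent copies of $\xi$. Let $Z(X,s)$ be their maximum truncated at $X$, or 0 if there is no copy. Thus

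(4.1) $\quad\Pr[Z(X,s)>x]=1-e^{-s(1-F(x))}$ for $0\le x<X$.

For $0\le j\le k\le m$ with $k\ge1$, define $s_{jk}$ and $A_{jk}$ by

(4.2) $\quad(1-e^{-s_{jk}})\,E\min(\xi,a_k)=\kappa N_j,\qquad A_{jk}=E\,Z(a_k,s_{jk}).$

Since $N_j\le E\min(\xi,a_k)$, we have $0\le s_{jk}\le\tau$. The inequality $1-e^{-sr}\ge(1-e^{-s})r$ for $0\le r\le1$, together with (4.1), gives $A_{jk}\ge\kappa N_j$. Also define

(4.3) $\quad B_j=\displaystyle\int_0^{v_j}a(v)\,\tau e^{-\tau(1-v)}\,dv.$

Then $B_m=E\,Z(a_m,\tau)=A_{mm}$. Finally, $A_{jm}=W(\kappa L(v_j))$, where

(4.4) $\quad L(v)=\dfrac1{E\xi}\displaystyle\int_0^va(u)\,du,\qquad W(y)=\int_0^{a_m}\big[1-(1-y)^{1-F(x)}\big]dx.$

**Lemma 4.1.** $\displaystyle\sum_{j=1}^m(A_{jm}-A_{j-1,m})/a_j\le1.$

The proof is given in Appendix A. This is the step that limits the ratio of the algorithm to $\kappa$.

**Lemma 4.2.** If $j<m$ and $A_{jm}\ge B_j$, then $A_{lm}\ge B_l$ for all $l\le j$.

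*Proof:* Let $H(v)=W(\kappa L(v))-\int_0^va(u)\tau e^{-\tau(1-u)}du$. Then $H(v_l)=A_{lm}-B_l$ and $H(0)=H(1)=0$. Except at the points $v_l$, the derivative $H'(v)$ has the sign of
$$\chi(v)=\ln W'(\kappa L(v))+\ln\frac{\kappa}{\tau E\xi}+\tau(1-v).$$
Since $L$ is convex, so is $-\ln(1-\kappa L)$. Therefore
$$W'(\kappa L(v))=\int_0^{a_m}(1-F(x))\,(1-\kappa L(v))^{-F(x)}dx$$
is a positive combination of log-convex functions of $v$, and $\chi$ is convex.

Suppose that $H(v_l)<0\le H(v_j)$ with $l<j$. Then $\chi$ is negative somewhere before $v_l$ and positive somewhere in $(v_l,v_j)$. By convexity it is positive on $[v_j,1]$. Hence $H(1)>H(v_j)\ge0$, a contradiction. □

For $j=1,\dots,m$, choose $k\ge j$ minimizing $A_{jk}$, and set

(4.5) $\quad X_j=a_k,\qquad s_j=s_{jk},\qquad M_j=\max(A_{jk},B_j),\qquad\pi_j=(M_j-M_{j-1})/a_j,$

where $M_0=0$.

**Theorem 4.3.** The numbers $\pi_j$ are nonnegative and have sum at most 1. For each $j$, we have $0\le s_j\le\tau$ and

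(4.6) $\quad(1-e^{-s_j})\,E\min(\xi,X_j)=\kappa N_j,$

(4.7) $\quad E\min(Z(X_j,s_j),C)\le\sum_{l\le j}\pi_l\min(a_l,C)$ for all $C\ge0$.

*Proof:* The bound on $s_j$ and (4.6) follow from (4.2). Both $B_j$ and $\min_{k\ge j}A_{jk}$ are nondecreasing in $j$, so $\pi_j\ge0$.

We next bound the sum. Let $k$ be the largest index with $A_{k-1,k}\ge B_{k-1}$; the index 1 qualifies. For $k\le j<m$ we have $A_{j,j+1}<B_j$, and also $A_{mm}=B_m$. Thus $M_j=B_j$ for all $j\ge k$.

Now consider the truncated size $\min(\xi,a_k)$, which takes $k$ values. The numbers $A_{jk}$ and $B_j$ with $j<k$ are unchanged by this truncation. Lemma 4.2, applied to the truncated size, gives $A_{jk}\ge B_j$ and hence $M_j\le A_{jk}$ for $j<k$.

With $1/a_{m+1}=0$, the sum $\sum_j\pi_j=\sum_jM_j(1/a_j-1/a_{j+1})$ is increasing in each $M_j$. Consequently
$$\sum_j\pi_j\le\sum_{j<k}\frac{A_{jk}-A_{j-1,k}}{a_j}+\frac{B_k-A_{k-1,k}}{a_k}+\int_{v_k}^1\tau e^{-\tau(1-v)}dv.$$
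The last two terms add up to $[E\,Z(a_k,\tau)-A_{k-1,k}]/a_k$. So the right hand side is the sum in Lemma 4.1 for the truncated size, and it is at most 1.

It remains to prove (4.7). For $0\le s\le\tau$ and $r\ge0$,
$$s(e^{-sr}-e^{-\tau r})\le(\tau-s)\,sr\,e^{-sr}\le(\tau-s)/e\le(1-s/\tau)\kappa,$$
because $\kappa/\tau=e^{1-\tau}>1/e$. Let $s=s_j$ and $\nu_l=\Pr[Z(X_j,s)=a_l]$. For $j'<j$ we have $a_{j'}<X_j$, and the last inequality with $r=1-v$ yields
$$\sum_{l\le j'}a_l\nu_l=\int_0^{v_{j'}}a(v)\,se^{-s(1-v)}dv\le\Big(1-\frac s\tau\Big)\kappa N_{j'}+\frac s\tau B_{j'}\le M_{j'}.$$
For $j'\ge j$, the same sum is at most $E\,Z(X_j,s)\le M_j$.

Thus every partial sum of $(a_1\nu_1,\dots,a_m\nu_m)$ is at most the corresponding partial sum of $(a_1\pi_1,\dots,a_j\pi_j,0,\dots,0)$. The weights $\min(1,C/a_l)$ are nonnegative and nonincreasing in $l$. Summation by parts with these weights gives (4.7). □

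## 5. Approximate Algorithm by Poisson Search

The algorithm maintains a positive probability vector $p_i=(p_{i1},\dots,p_{im})$ for each group. Let $N_{ij},X_{ij},s_{ij},\pi_{ij}$ be the quantities of Section 4 for $p_i$. Solutions are drawn from the $\pi_i$, while the $p_i$ are corrected by means of the following auxiliary process.

For a level $t\ge0$, let $j_i(t)$ be the number of indices $l$ with $\rho_{il}>t$. For a time $\sigma\in[0,\tau]$, write $j=j_i(t)$ and define

(5.1) $\quad u_{il}^t(\sigma)=\begin{cases}\min(a_{il},X_{ij})&\text{if }j\ge1\text{ and }\sigma\ge\tau-s_{ij},\\0&\text{otherwise.}\end{cases}$

A random demand vector $D^t(\sigma)$ starts at $D^t(0)=0$. Each group has an independent Poisson clock of rate 1. When the clock of group $i$ rings at time $\sigma$, an index $l$ is drawn from $p_i$, and $D_i^t$ is replaced by $\max(D_i^t,u_{il}^t(\sigma))$.

The components of $D^t(\sigma)$ are independent. Component $i$ is distributed as $Z(X_{ij},\sigma-\tau+s_{ij})$ in the first case of (5.1), and it is 0 in the second. It can therefore be sampled directly from (4.1).

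With $\sigma$ uniform on $[0,\tau]$, define the *penalty*

(5.2) $\quad\hat\Gamma_{il}=\tau e^{\sigma-\tau}\displaystyle\int_0^\infty\big[u_{il}^t(\sigma)-\Delta_i(D^t(\sigma),u_{il}^t(\sigma))\big]dt-\kappa c_{il}.$

The densities divide $[0,\max_i\rho_{i1})$ into at most $nm$ intervals on which all $j_i(t)$ are constant. We use one sample of $D^t(\sigma)$ per interval, so the integral is a finite sum.

The integrand lies in $[0,a_{il}]$ and vanishes for $t\ge\rho_{i1}$. Since $\rho_{i1}a_{il}\le nc_{\max}/\delta$, we obtain

(5.3) $\quad|\hat\Gamma_{il}|\le\Lambda$, where $\Lambda=2nc_{\max}/\delta$.

**Algorithm POISSON($Q,\varepsilon$)**

**P1.** Let $\delta\leftarrow\varepsilon/3$ and form the grid (3.1). Let $\eta\leftarrow\delta^2/(4n^2)$, $T\leftarrow\lceil\eta^{-2}\ln m\rceil$, and $p_{il}\leftarrow1/m$ for all $i,l$.

**P2.** For each group, compute $X_{ij},s_{ij},\pi_{ij}$ from $p_i$ by (4.5).

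**P3.** Independently for each $i$, choose the index $l$ with probability $\pi_{il}$, and no index with the remaining probability. Obtain $w\in\mathcal B$ by Lemma 3.3.

**P4.** Sample the penalties (5.2). Let $p_{il}\leftarrow p_{il}(1-\eta\hat\Gamma_{il}/\Lambda)$ for all $i,l$, and normalize each $p_i$.

**P5.** If P2–P4 have been executed $T$ times, output the best $w$ found and halt. Otherwise return to P2. □

## 6. Analysis of Poisson Search

Fix indices $o_i$ as in Lemma 3.1. We first show that one round attains the ratio $\kappa$ against these indices, up to a difference of penalties.

**Lemma 6.1.** Fix $p_1,\dots,p_n$. Let $\Gamma_{il}=E\hat\Gamma_{il}$, and let $z$ be the value of the solution obtained in P3. Then

(6.1) $\quad Ez\ge\kappa\displaystyle\sum_ic_{io_i}-\sum_i\Big(\sum_lp_{il}\Gamma_{il}-\Gamma_{io_i}\Big).$

*Proof:* Fix $t$, and let $d^t$ be the demand vector of Lemma 3.3 for the choice made in P3. By (4.7) with $j=j_i(t)$,
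$$E\min(D_i^t(\tau),C)\le E\min(d_i^t,C)\qquad\text{for all }C\ge0.$$
(If $j_i(t)=0$, both sides vanish.) Replace the components of $D^t(\tau)$ by those of $d^t$ one at a time. By independence and (3.3), no replacement decreases the expectation of $h$. With $\Phi_t(\sigma)=E\,h(D^t(\sigma))$, Lemma 3.3 therefore gives

(6.2) $\quad Ez\ge\displaystyle\int_0^\infty\Phi_t(\tau)\,dt.$

Abbreviate $u_{il}=u_{il}^t(\sigma)$ and $g_{il}=E\,\Delta_i(D^t(\sigma),u_{il})$. The process $D^t$ has finitely many states and piecewise constant transition rates. Hence $\Phi_t$ is continuous, and except at finitely many times
$$\Phi_t'(\sigma)=\sum_i\sum_lp_{il}g_{il}.$$
Since $u_{io_i}\le a_{io_i}$, the vector $(u_{io_i})_{i\in I}$ belongs to $\mathcal B$. Lemma 3.2 gives $\Phi_t(\sigma)\ge\sum_i(u_{io_i}-g_{io_i})$. Adding the two relations, we have

(6.3) $\quad\Phi_t+\Phi_t'\ge\displaystyle\sum_i\Big[\sum_lp_{il}u_{il}+(u_{io_i}-g_{io_i})-\sum_lp_{il}(u_{il}-g_{il})\Big].$

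Multiply (6.3) by $e^{\sigma-\tau}$ and integrate over $0\le\sigma\le\tau$ and $t\ge0$. Since $\Phi_t(0)=0$, the left hand side becomes $\int_0^\infty\Phi_t(\tau)dt$. By (5.1) and (4.6), the first term in the brackets becomes
$$\int_0^\infty\kappa N_{i,j_i(t)}\,dt=\kappa\sum_lp_{il}a_{il}\rho_{il}=\kappa\sum_lp_{il}c_{il}.$$
By (5.2), each $u_{il}-g_{il}$ becomes $\Gamma_{il}+\kappa c_{il}$. The terms $\kappa\sum_lp_{il}c_{il}$ cancel, and (6.1) follows from (6.2). □

**Theorem 6.2.** Let $0<\varepsilon<1$, and let the $f_i$ satisfy (1.2). POISSON($Q,\varepsilon$) runs in time polynomial in $n$ and $1/\varepsilon$. It always outputs a feasible solution, whose expected value is at least $(\kappa-\varepsilon)z^0$.

*Proof:* We use the multiplicative weights bound [2, Theorem 2.1]. Let $\ell^1,\dots,\ell^T\in[-1,1]^m$ be any sequence and let $0<\eta\le1/2$. If $p^1$ is uniform and $p_l^{r+1}$ is proportional to $p_l^r(1-\eta\ell_l^r)$, then for every index $o$,
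$$\sum_{r=1}^T\Big(\sum_lp_l^r\ell_l^r-\ell_o^r\Big)\le\eta T+\frac{\ln m}{\eta}.$$
By (5.3), this applies to each group with $\ell_l^r=\hat\Gamma_{il}^r/\Lambda$, where the superscript $r$ denotes the round. For every outcome we obtain
$$\frac1T\sum_{r=1}^T\sum_i\Big(\sum_lp_{il}^r\hat\Gamma_{il}^r-\hat\Gamma_{io_i}^r\Big)\le2n\eta\Lambda=\delta c_{\max}\le\delta z^0.$$
The vectors $p_i^r$ are determined by the earlier rounds. Apply Lemma 6.1 conditionally on those rounds, average over $r$, and take expectations. By Lemma 3.1, the average value of the $T$ solutions has expectation at least
$$\kappa(1-2\delta)z^0-\delta z^0\ge(\kappa-\varepsilon)z^0.$$
The output is at least as good as this average.

Finally, $m=O(\varepsilon^{-1}\log(2n/\varepsilon))$ and $T=O(n^4\varepsilon^{-4}\log m)$. Each round uses $O(n^2m^2)$ evaluations of $h$ and polynomially many other operations. □

For $P$, each $f_i$ is evaluated in $O(m_i)$ time, and an allocation $w$ is converted into a solution of the same value by using the best variable in each group. Theorems 2.2 and 6.2 thus give the following conclusion.

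**Theorem 6.3.** When $b$ is given by a value oracle, the supremum of the expected ratios guaranteed by randomized polynomial time algorithms is $\kappa$, both for $P$ and for $Q$.

## 7. Discussion

The algorithms of [11] start from the LP relaxation in which (1.1D) is replaced by $\sum_jx_{ij}\le1$. For general $b$, comparison with this relaxation cannot prove any constant ratio above $1/2$. To see this, take $b(S)=|S|^\theta$ with $0<\theta<1$. Give each group the pairs $(a,c)=(1,1)$ and $(0,\alpha)$, where $\alpha=n^{\theta-1}$. The LP solution $x_{i1}=\alpha$, $x_{i2}=1-\alpha$ has value $(2-\alpha)n^\theta$, whereas
$$z^0\le n^\theta\max_{0\le z\le1}(z^\theta+1-z)\le(2-\theta)n^\theta.$$
Now let $n\to\infty$ and then $\theta\to1$.

Our proofs also settle the maximization of $b(S)+\alpha(I\setminus S)$ with $\alpha\ge0$ in the oracle model. Apply Theorem 6.2 to $f_i(w)=\max(\alpha_i,w)$ and take $S=\{i\mid w_i>\alpha_i\}$. The proof of Theorem 2.2 bounds this very objective, so the threshold is again $\kappa$. In particular, the ratio $2\sqrt2-2$ of [1] does not extend to all monotone submodular functions.

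The time bound of Poisson search is large, and we have not tried to reduce it. We do not know whether a deterministic algorithm attains the same ratio. Theorem 2.2 depends on the oracle model, so a better ratio may be possible when the capacities come from an explicitly given network.

## References

[1] Ageev, A. A., and Sviridenko, M. I.: An 0.828-Approximation Algorithm for the Uncapacitated Facility Location Problem. *Discrete Applied Mathematics*, Vol. 93 (1999), 149–156.

[2] Arora, S., Hazan, E., and Kale, S.: The Multiplicative Weights Update Method: A Meta-Algorithm and Applications. *Theory of Computing*, Vol. 8 (2012), 121–164.

[3] Bodek, K., and Feldman, M.: Maximizing Sums of Non-monotone Submodular and Linear Functions: Understanding the Unconstrained Case. arXiv:2204.03412, 2022.

[4] Calinescu, G., Chekuri, C., Pál, M., and Vondrák, J.: Maximizing a Monotone Submodular Function Subject to a Matroid Constraint. *SIAM J. on Computing*, Vol. 40 (2011), 1740–1766.

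[5] Chen, L., Lian, J., Mao, Y., and Zhang, G.: From Convolution to Knapsack Approximation. arXiv:2611.22809, 2026.

[6] Edmonds, J.: Submodular Functions, Matroids, and Certain Polyhedra. In *Combinatorial Structures and Their Applications*, Gordon and Breach, 1970, 69–87.

[7] Federgruen, A., and Groenevelt, H.: The Greedy Procedure for Resource Allocation Problems: Necessary and Sufficient Conditions for Optimality. *Operations Research*, Vol. 34 (1986), 909–918.

[8] Feldman, M., Naor, J., and Schwartz, R.: A Unified Continuous Greedy Algorithm for Submodular Maximization. Proc. 52nd IEEE Symposium on Foundations of Computer Science, 2011.

[9] Ganz Rozenman, A., Kulik, A., Schwartz, R., and Singh, M.: A Poisson Process for Submodular Maximization. arXiv:2605.03071, 2026.

[10] Hoeffding, W.: Probability Inequalities for Sums of Bounded Random Variables. *J. of the American Statistical Association*, Vol. 58 (1963), 13–30.

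[11] Ibaraki, T.: Approximate Algorithms for the Multiple-Choice Continuous Knapsack Problems. *J. of the Operations Research Society of Japan*, Vol. 23, No. 1 (1980).

[12] Ibaraki, T., and Katoh, N.: *Resource Allocation Problems: Algorithmic Approaches*. MIT Press, 1988.

[13] Lawler, E. L.: Fast Approximation Algorithms for Knapsack Problems. *Mathematics of Operations Research*, Vol. 4 (1979), 339–356.

[14] Schrijver, A.: A Combinatorial Algorithm Minimizing Submodular Functions in Strongly Polynomial Time. *J. of Combinatorial Theory B*, Vol. 80 (2000), 346–355.

[15] Streeter, M., and Golovin, D.: An Online Algorithm for Maximizing Submodular Functions. *Advances in Neural Information Processing Systems*, Vol. 21, 2008.

[16] Sviridenko, M., Vondrák, J., and Ward, J.: Optimal Approximation for Submodular and Supermodular Optimization with Bounded Curvature. *Mathematics of Operations Research*, Vol. 42 (2017), 1197–1218.

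[17] Vondrák, J.: Symmetry and Approximability of Submodular Maximization Problems. *SIAM J. on Computing*, Vol. 42 (2013), 265–304.

## Appendix A. Proof of Lemma 4.1

Denote the sum in the lemma by $\Omega$. It is unchanged by scaling the sizes, so assume $E\xi=1$. Then
$$\langle\varphi(F)\rangle=\int_0^{a_m}\varphi(F(x))\,(1-F(x))\,dx$$
is the expectation of $\varphi(F)$ for a random variable $F$ with values in $[0,1)$. Let $\mu_j=\langle F^j\rangle$ and $\mu=\mu_1$. Equations (4.4) become
$$L(v)=\Big\langle\frac{\max(v-F,0)}{1-F}\Big\rangle,\qquad W'(y)=\big\langle(1-y)^{-F}\big\rangle.$$
Since $L'(v)=a(v)$, the binomial series gives

(A1) $\quad\Omega=\kappa\displaystyle\int_0^1W'(\kappa L(v))\,dv=\sum_{k\ge0}g_kJ_k,$

where
$$g_k=\frac{\kappa^{k+1}}{(k+1)!}\big\langle F(F+1)\cdots(F+k-1)\big\rangle,\qquad J_k=(k+1)\int_0^1L(v)^k\,dv.$$
A spread in the distribution of $F$ increases the $g_k$ but decreases the $J_k$. We estimate the two effects and then compare them.

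**(i) The numbers $J_k$.** Put $L_j=L(v_j)$ and $1/a_{m+1}=0$. Then
$$J_k=\sum_j\frac{L_j^{k+1}-L_{j-1}^{k+1}}{a_j}=\sum_j\theta_jL_j^k,\qquad\theta_j=L_j\Big(\frac1{a_j}-\frac1{a_{j+1}}\Big)\ge0.$$
Hence $1=J_0\ge J_1\ge\cdots\ge0$. The Cauchy–Schwarz inequality with weights $\theta_j(1-L_j)$ gives

(A2) $\quad(J_1-J_2)^2\le(J_0-J_1)(J_2-J_3).$

Integrating the formula for $L$ gives $J_1=1-\mu$. For $F\le F'$, we also have
$$3\int_{F'}^1\frac{(v-F)(v-F')}{(1-F)(1-F')}\,dv=1-\frac{F+F'}2-\frac{(F-F')^2}{2(1-F)}.$$
Average this over two independent copies of $F$, and use $1/(1-\min(F,F'))\ge1+FF'$. The result is

(A3) $\quad J_1-J_2\ge(\mu_2-\mu^2)+(\mu\mu_3-\mu_2^2).$

**(ii) The numbers $g_k$.** We have $g_0=\kappa$, $g_1=\kappa^2\mu/2$, $g_2=\kappa^3(\mu+\mu_2)/6$, and
$$\sum_kg_k=W(\kappa)=\Big\langle\int_0^\tau e^{-\sigma(1-F)}d\sigma\Big\rangle=\sum_{j\ge0}\beta_j\mu_j,\qquad\beta_j=e^{-\tau}\sum_{l>j}\frac{\tau^l}{l!}.$$
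Here $\beta_0=\kappa$ and $\sum_j\beta_j=\tau$. If $\mu<1/6$, then $\Omega\le W(\kappa)\le\kappa+(\tau-\kappa)\mu<1$. So assume $\mu\ge1/6$ from now on.

Let $G=\sum_{k\ge2}g_k$. Then $G=\langle Fq(F)\rangle$, where
$$q(F)=\beta_1-\frac{\kappa^2}2+\sum_{j\ge1}\beta_{j+1}F^j=0.18092+0.25624F+0.10093F^2+0.03296F^3+\cdots,$$
with coefficients rounded to five places. All coefficients are positive. Since $\kappa^3/3<0.1882$ and $\mu_2\ge\mu^2$,

(A4) $\quad G-2g_2\ge-0.0073\mu+0.068\mu^2>0.$

**(iii) Comparison.** Put
$$d=\frac{\mu_2}\mu-\mu,\qquad V=\frac{\mu_3}\mu-\Big(\frac{\mu_2}\mu\Big)^2,\qquad\omega=d+\mu V,\qquad Y=\omega+\frac{\omega^2}2.$$
Both $d$ and $V$ are nonnegative by the Cauchy–Schwarz inequality. Moreover $V\le d$, because
$$\mu(d^2+V)=\langle F(F-\mu)^2\rangle\le\langle(F-\mu)^2\rangle=\mu d.$$
By (A3), $J_1-J_2\ge\mu\omega$, and then (A2) gives $J_2-J_3\ge\mu\omega^2$. Thus $0\le(J_2+J_3)/2\le1-\mu-\mu Y$. Together with (A4), this yields

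(A5) $\quad\displaystyle\sum_{k\ge2}g_kJ_k\le g_2J_2+(G-g_2)J_3\le G\,\frac{J_2+J_3}2\le G\,(1-\mu-\mu Y).$

To bound $G$, define
$$K(\mu)=\frac{q(1)-q(\mu)-q'(\mu)(1-\mu)}{(1-\mu)^2}=\sum_{j\ge0}(j+1)\Big(\sum_{l\ge j+3}\beta_l\Big)\mu^j.$$
Since $q'''\ge0$, we have $q(F)\le q(\mu)+q'(\mu)(F-\mu)+K(\mu)(F-\mu)^2$ on $[0,1]$. Therefore
$$G\le\mu\,[\,q(\mu)+q'(\mu)d+K(\mu)(d^2+V)\,].$$
Suppose that a number $\lambda$ satisfies

(A6) $\quad q'(\mu)\le\lambda,\qquad2K(\mu)\le\lambda,\qquad q'(\mu)+K(\mu)\le\lambda(1+\mu).$

Then $q'(\mu)d+K(\mu)V\le\lambda\omega$, since this inequality is linear in $V$ and holds at $V=0$ and at $V=d$. Also $K(\mu)d^2\le\lambda\omega^2/2$. Hence $G\le\mu(q(\mu)+\lambda Y)$, and (A1) and (A5) give

(A7) $\quad\Omega\le\kappa+\dfrac{\kappa^2}2\mu(1-\mu)+\mu\,(q(\mu)+\lambda Y)(1-\mu-\mu Y).$

**(iv) Choice of $\lambda$.** The series above give, to five places,
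$$q(0.55)=0.35883,\quad q'(0.55)=0.40443,\quad K(0.55)=0.20819,\quad q'(0)+K(0)=0.40206.$$
Two cases remain.

(a) *Case of $\mu\ge0.55$.* For $l\ge2$ we have $\beta_{l+1}\le\tau\beta_l/(l+2)<\beta_l/2$. So the power series $q'$ and $K$ have nonincreasing coefficients. It follows that $(1-\mu)q'(\mu)$ and $(1-\mu)K(\mu)$ are nonincreasing in $\mu$.

By the values at $0.55$, the number $\lambda=0.189/(1-\mu)$ satisfies the first two conditions of (A6). These imply the third, since $\mu\ge1/2$. Moreover, $\lambda(1-\mu)=0.189<0.197<\mu q(\mu)$. The right hand side of (A7) is therefore largest at $Y=0$, and
$$\Omega\le\kappa+(1-\mu)\sum_{j\ge1}\beta_j\mu^j=1+\kappa\mu-e^{-\tau(1-\mu)}.$$
By (1.4), $e^{-\tau(1-\mu)}=(\kappa/\tau)e^{\tau\mu-1}\ge\kappa\mu$. Thus $\Omega\le1$.

(b) *Case of $1/6\le\mu\le0.55$.* Take $\lambda=0.42$. The first two conditions of (A6) hold because $q'$ and $K$ are increasing. The third holds at $0$ and at $0.55$, and hence in between, because $q'+K$ is convex.

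Let $r(\mu)=0.42(1-\mu)+\mu q(\mu)$. By the inequality of arithmetic and geometric means, the last term of (A7) is at most $r(\mu)^2/(4\lambda)$. So $\Omega\le\kappa+U(\mu)$, where
$$U(\mu)=\frac{\kappa^2}2\mu(1-\mu)+\frac{r(\mu)^2}{1.68},\qquad U'(\mu)=\frac{\kappa^2}2(1-2\mu)+\frac{r(\mu)r'(\mu)}{0.84}.$$
The function $r$ is convex, with $r(0)=0.42$ and $r(0.55)<0.3864$. Hence $0<r\le0.42$ on $[0,0.55]$. We also have $r'(\mu)\ge-0.24+0.51\mu+0.3\mu^2$ and $0.34<\kappa^2/2<0.3415$. These bounds show that $U$ is nondecreasing on $[0,0.55]$:

- For $\mu\le0.4$, we have $U'\ge0.34(1-2\mu)-(0.24-0.51\mu)/2>0$.
- For $0.4\le\mu\le0.5$, both terms of $U'$ are nonnegative.
- For $0.5\le\mu\le0.55$, we have $r'\ge0.09$ and $r\ge r(0.5)>0.37$, so $U'>-0.035+0.039>0$.

Consequently,
$$U(\mu)\le U(0.55)<0.3415\times0.2475+\frac{0.3864^2}{1.68}<0.1735<1-\kappa,$$
and $\Omega<1$ in this case. □
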